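# A Variant of Newton's Method with Memory and Optimal Order $3+\sqrt5$ for Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The method of Weerakoon and Fernando obtains order three from one value of $f$ and two values of $f'$ per step. Without memory, these evaluations give order four at best. We determine what they give when all earlier values are retained. For simple real roots of analytic functions, the optimal order is $3+\sqrt5=5.236\ldots$. More generally, one function value and $m\ge2$ first derivative values per step have optimal order $m+1+\sqrt{m^2+1}$. A scheme based on Radau quadrature attains this order. No deterministic method with Borel measurable rules and real evaluation points exceeds it, however the evaluations are placed and ordered.

**Keywords**—Nonlinear equations, Methods with memory, Optimal order, Radau quadrature, Derivative evaluations.

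## 1. INTRODUCTION

Weerakoon and Fernando [1] derived a third-order method for $f(x)=0$ by applying the trapezoidal rule to the integral of $f'$. Each step costs one value of $f$ and two values of $f'$. Jarratt's method [2] has order four at the same cost, and Brent [3] obtained order $2m$ from one value of $f$ and $m$ values of $f'$. Without memory, three evaluations cannot give order above four. This is a case of the Kung–Traub conjecture [4], now proved in general by Colbrook [5].

Further progress therefore requires memory. McDougall and Wotherspoon [6] accelerated Newton's method by reusing a derivative value, and related variants are studied in [7]. When $f,\dots,f^{(d)}$ are evaluated at a common point in each step, Brent, Winograd and Wolfe [8] showed that the optimal order with memory is $d+2$. That result does not cover schemes such as [1–3], which evaluate $f'$ where $f$ is unknown.

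For one function value and $m\ge2$ derivative values per step, we show that the optimal order with unlimited memory, at simple real roots of analytic functions, is
$$\lambda=m+1+\sqrt{m^2+1}.$$
Theorem 4.1 gives the error equation of a method of this order. Corollary 4.2 gives every smaller order with bounded memory and finitely many derivatives. Theorem 4.3 gives the matching upper bound for all methods with Borel rules.

## 2. PRELIMINARY RESULTS

Throughout, $m\ge2$ is an integer, and
$$\kappa=\sqrt{m^2+1},\quad c=\kappa-m,\quad p=\kappa+1,\quad \omega=1+1/\kappa,\quad g_n=\lambda\omega^{n-m},\quad\gamma=g_0.$$
Thus $\lambda=2m+1+c$, $\;c(2m+c)=1$, $\;\lambda(1+c)=\lambda+1+c=2p$, and $1/(2m+1)<c<1/(2m)$.

**DEFINITION 2.1.** Let $e_n=x_n-\alpha\to0$. The sequence has *order at least* $\rho$ if $\liminf(\log1/|e_n|)^{1/n}\ge\rho$. It has *order at most* $\rho$ if the upper limit is at most $\rho$.

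**DEFINITION 2.2.** A *method* starts from $x_0$ and chooses real *nodes* $t_1,t_2,\dots$, at each of which it evaluates either $f$ or $f'$. The node $t_{N+1}$, its type, and the current approximation $X_N$ are Borel functions of $x_0$ and the first $N$ values. A polynomial $G$ is *null* at an $f$-node $t$ if $G(t)=0$, and at an $f'$-node $t$ if $G'(t)=0$.

Bounding the order by perturbations that preserve the data is a classical idea [8,9], also used in [5]. We combine it with the standard conditioning of Gaussian measures on adaptive information [10]. Put $\|G\|^2=\sum_jG^{(j)}(0)^2$, and consider the random entire function
$$f(t)=\sum_{j\ge0}\beta_j\,t^j/j!,\qquad \beta_j\text{ independent standard normal}.\tag{2.1}$$

**LEMMA 2.3.** *Fix a method and $x_0$. For each $N$, take a list of boundedly many real Borel functions of the first $N$ values. Almost surely, no node is a zero of (2.1), and each real zero $\alpha$ has a constant $C$ such that*
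$$|G(\alpha)|\le CN^2\|G\|\,|z-\alpha|\tag{2.2}$$
*for all large $N$, all $z$ in the $N$th list, and all real polynomials $G$ null at $t_1,\dots,t_N$.*

**PROOF.** Each evaluation is a linear functional determined by the previous values. By induction, the conditional law of $f(z)$ given the first $N$ values is normal, with standard deviation $\sigma\ge\sup_G|G(z)|/\|G\|$. Unless $z$ is an earlier $f$-node, $\sigma>0$. This gives the first assertion by induction.

The event $|f(z)|<\sigma/N^2$ has probability at most $N^{-2}$. By the Borel–Cantelli lemma, eventually $|G(z)|\le N^2\|G\||f(z)|$. For $|z-\alpha|\le1$, we have $|f(z)|\le C|z-\alpha|$ and $|G(z)-G(\alpha)|\le C\|G\||z-\alpha|$, which gives (2.2). For $|z-\alpha|>1$, use $|G(\alpha)|\le C\|G\|$. ■

## 3. NUMERICAL SCHEMES

### 3.1. Quadrature Methods Without Memory

The root satisfies $f(x_n)=\int_\alpha^{x_n}f'$. The trapezoidal rule, with a Newton estimate of $\alpha$, gives the scheme of [1]:
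$$x_{n+1}=x_n-\frac{2f(x_n)}{f'(x_n)+f'\big(x_n-f(x_n)/f'(x_n)\big)}.$$
The methods of [2,3] correspond to Radau rules whose fixed node is $x_n$. We instead put the fixed node near $\alpha$, where its value is useful in all later steps.

Let $k=m-1$, and let $q(s)=\prod_{l=1}^k(s-\xi_l)$ be the orthogonal polynomial of degree $k$ for the weight $s$ on $[0,1]$. The $\xi_l$ are distinct and lie in $(0,1)$. For $m=2$, $q(s)=s-2/3$. We have
$$\mu_j:=\int_0^1q(s)s^j\,ds=q(1)\frac{(j-1)\cdots(j-k)}{(j+1)\cdots(j+k+1)}.\tag{3.1}$$
Indeed, $\mu_j$ is rational in $j$ with this denominator, it vanishes at $1,\dots,k$, and $j\mu_j\to q(1)$.

### 3.2. A Radau Method with Memory (RMM)

Define integers by $a_1=5$, $S_1=7$, and
$$b_n=S_n+ma_n-n,\qquad a_{n+1}=S_n+2ma_n-n,\qquad S_{n+1}=S_n+a_{n+1}.\tag{3.2}$$

**Step 0.** Evaluate $f(x_0)$ and $f'(x_0)$. Put $\varepsilon=|f(x_0)|^{1/3}$ and $z=x_0-f(x_0)/f'(x_0)$. Evaluate $f'(z+\varepsilon^4)$, and set $x_1=z+\varepsilon^5$.

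At step $n\ge1$, let $Y$ be the set of $f'$-nodes of the earlier steps. Given a finite multiset $Z$, the *full data* of a function are its values on $Y\cup Z$ (with multiplicities) and its integrals from $x_{i+1}$ to $x_i$ for $1\le i<n$. The *reduced data* omit the last integral, if there is one. For the function $f'$, the integrals are differences of known values of $f$.

If there are $D$ data, let $h$ be the polynomial of degree less than $D$ having the same data as $f'$. The *root estimate* is the zero of $f(x_n)+\int_{x_n}^th$ nearest to $x_n$. Let $W_Z$ be the monic polynomial of degree $D$ whose data vanish; it is determined by the nodes alone. We write $z^{[j]}$ for $j$ copies of $z$.

**Step $n\ge1$.** Evaluate $f(x_n)$, and proceed as follows.

1. For $i=1,\dots,k$, let $z_i$ be the root estimate from the reduced data with $Z=\{y_1,\dots,y_{i-1}\}$. With $W$ formed from the full data, solve
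$$\int_{z_i}^{x_n}W_{\{y_1,\dots,y_{i-1},\eta_i,\dots,\eta_k\}\cup z_i^{[j]}}(t)\,dt=0,\qquad j=1,\dots,k+1-i,\tag{3.3}$$
taking the real solution nearest to $\eta_l=z_i+\xi_l(x_n-z_i)$. Set $y_i=\eta_i$, and evaluate $f'(y_i)$.
2. Let $z_m$ be the root estimate from the full data with $Z=\{y_1,\dots,y_k\}$. Evaluate $f'$ at $y_m=z_m+\varepsilon^{b_n}$.
3. Let $z_{m+1}$ be the root estimate from the full data with $Z=\{y_1,\dots,y_m\}$. Set $x_{n+1}=z_{m+1}+\varepsilon^{a_{n+1}}$.

Each step uses one value of $f$ and at most $m$ values of $f'$. The small offsets keep the nodes at known distances from the root. The device of letting later nodes correct the errors of earlier ones, as in (3.3), is due to Brent [3].

## 4. ANALYSIS OF CONVERGENCE

### 4.1. The Order of RMM

**THEOREM 4.1.** *Let $f$ be real analytic near a simple root $\alpha$, and let $x_0\ne\alpha$ be sufficiently close to $\alpha$. Then RMM is well defined, $e_n>0$ for $n\ge1$, $e_n\to0$, and*
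$$e_{n+1}=\big(\varepsilon^{1-\lambda}+o(1)\big)\,e_n^{\lambda}\qquad(n\to\infty).\tag{4.1}$$

**PROOF.** Take $\alpha=0$ and put $r_i=\varepsilon^{a_i}$. Constants are independent of $n$ and $\varepsilon$. Fix a small $\delta>0$, and then take $\varepsilon$ small. We prove by induction that the nodes of each step $i\ge1$ satisfy
$$|x_i/r_i-1|\le\delta,\qquad|y_l/x_i-\xi_l|\le\delta\quad(l\le k),\qquad|y_m/\varepsilon^{b_i}-1|\le\delta.\tag{4.2}$$
In Step 0, $|x_0|\asymp\varepsilon^3$ and $z=O(\varepsilon^6)$, so the assertion holds for $x_1$. Assume it for $x_n$ and all earlier steps.

*The polynomials $W_Z$.* Let $Z$ consist of at most $2m$ points of the complex disc $|t|\le2r_n$ and any number of copies of $0$. For the full data, assume $|Z|\ge k$. We construct a polynomial with zero data of the form
$$W_Z(t)=\prod_{y\in Y\cup Z}(t-y)\prod_i(t-\zeta_i),\qquad|\zeta_i|\asymp r_i,\tag{4.3}$$
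with one $\zeta_i$ for each integral.

Let $j=j_i$ count the following roots: the last node of step $i$, the later nodes in $Y$, the later $\zeta$'s, and $Z$. Then $j>k$. By (3.1), $\mu_j\asymp1/j$ and $\tau_i:=\mu_{j+1}/\mu_j\asymp1$.

Let each $\zeta_i$ range over the disc $|\zeta_i/x_i-\tau_i|\le\tau_i/2$. In the variable $s=t/x_i$, the polynomial $R_i=W_Z/(t-\zeta_i)$ is, on $[0,1]$, a constant multiple of
$$\big(q(s)+O(\delta+\varepsilon)\big)\prod_{l=1}^j(s-\sigma_l),\qquad\sum|\sigma_l|=O(\varepsilon).$$
The last product is $s^j(1+O(\varepsilon))$ on $[1/2,1]$, and $s^j+O(\varepsilon(2/3)^j)$ on $[0,1/2]$. Also $x_{i+1}/x_i=O(\varepsilon)$. Hence, uniformly in $j$,
$$\int_{x_{i+1}}^{x_i}tR_i\,dt\Big/\int_{x_{i+1}}^{x_i}R_i\,dt=x_i\big(\tau_i+O(\delta+\varepsilon)\big).$$
These quotients map the product of the discs continuously into itself. A Brouwer fixed point gives (4.3).

*Interpolation.* Choose $\rho>0$ so that $f'$ belongs to the Banach space of power series with norm $\sum|u_d|\rho^d$. Let $T$ fix $t^d$ for $d<D$, and send $t^{D+j}$ to $W_{Z\cup0^{[j]}}$. The moduli of the roots in (4.3) have sum $O(\varepsilon)$, so $T-I$ has norm $O(\varepsilon)$. Thus $T$ is invertible, and
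$$f'=h+\sum_{j\ge0}c_jW_{Z\cup0^{[j]}},\qquad\deg h<D,\quad|c_j|\le C\rho^{-D-j}.\tag{4.4}$$

Every polynomial has such a decomposition, and the $D$ data are linearly independent functionals on polynomials. The interpolation problem is therefore nonsingular. In particular, $W_Z$ is unique and depends holomorphically on $Z$.

The exponents of $\varepsilon$ in the roots of (4.3) outside $Z$ add up to $S_n$ for the full data, because $S_{n+1}=S_n+ma_n+b_n$. For the reduced data they add up to $S_n-a_{n-1}$, where $a_0=0$. Call this sum $S$. By (3.2), $S\ge a_n+n$ in both cases. Since $D=O(n)$,
$$|f'-h|\le C^n\varepsilon^Sr_n^{|Z|}\qquad(|t|\le3r_n)$$
for the sets $Z$ used in the root estimates.

By Rouché's theorem, $f(x_n)+\int_{x_n}^th$ has exactly one zero $z$ in this disc. It is real, and
$$|z|\le C\Big|\int_0^{x_n}(f'-h)\Big|.\tag{4.5}$$
Consequently,
$$|z_i|\le r_n^{i+1}\quad(i\le k),\qquad|z_m|\le(C\varepsilon)^n\varepsilon^{b_n},\qquad|y_m|\le2r_n^{m+1},\tag{4.6}$$
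provided the preceding $y_l$ lie in $|t|\le2r_n$. We verify this next.

*The nodes.* For $1\le j\le k$, take $Z=\{x_n\eta_1,\dots,x_n\eta_k,x_nu\}\cup(x_nz)^{[j-1]}$ and write $W_Z=V\prod_{y\in Z}(t-y)$. By (4.3), $V(t)/V(0)=1+O(\varepsilon)$ on $|t|\le3r_n$. Therefore
$$M_j(z,u,\eta):=\frac{\int_{x_nz}^{x_n}W_Z}{V(0)x_n^{k+j+1}}=\int_z^1(s-u)(s-z)^{j-1}\prod_l(s-\eta_l)\,ds+O(\varepsilon)$$
on the complex polydisc of radius $3/2$. Cauchy's estimates give the same approximation for derivatives near $(0,0,\xi)$.

At that point the last integral vanishes. By Gaussian quadrature, its derivative in $\eta_l$ is $-w_lq'(\xi_l)\xi_l^{j-1}$ with $w_l>0$. So each system (3.3) has, in the limit, a nonsingular Jacobian of Vandermonde type. The implicit function theorem gives, successively for $i=1,\dots,k$, a solution within $O(\varepsilon)$ of $\xi$ that is unique in a fixed neighbourhood.

The solution at stage $i$ satisfies the equations of stage $i+1$ with $z_i$ in place of $z_{i+1}$. By (4.6), the scaled nodes therefore move by $O(r_n^i)$ after stage $i$. The $j$th equation is last imposed at stage $k+1-j$, so
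$$M_j(0,y_m/x_n,y_1/x_n,\dots,y_k/x_n)=O(r_n^{k+1-j}).$$

Now integrate (4.4) from $0$ to $x_n$, with $Z=\{y_1,\dots,y_m\}$. The first $k$ terms of the series are $O(C^n\varepsilon^{S_n}r_n^{2m})$ by the last estimate. The remaining terms have a sum of the same size by (4.3). Hence (4.5) gives
$$|z_{m+1}|\le(C\varepsilon)^nr_{n+1}.$$
This completes the induction and shows that $e_n/r_n\to1$.

Finally, (3.2) gives $a_{n+2}=(2m+2)a_{n+1}-2ma_n-1$. Thus $a_n=1+A\lambda^n+B(1-c)^n$ with $A>0$, and $a_{n+1}-\lambda a_n\to1-\lambda$. This proves (4.1). ■

**COROLLARY 4.2.** *For each $\lambda'<\lambda$ there are $L$ and $r$ such that RMM, restarted every $L$ steps, converges locally with order at least $\lambda'$ at simple roots of $C^r$ functions.*

**PROOF.** Choose $L$ with $(a_L/3)^{1/L}>\lambda'$. By (4.2), the nodes of one cycle are $O(\varepsilon^3)$ and are separated by at least a constant times $\varepsilon^{a_L}$.

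At each stage, apply Hermite interpolation at the current nodes to the Taylor remainder of $f$ at $\alpha=0$. If $r$ is large in terms of $L$ and $m$, the interpolant has coefficients $O(\varepsilon^{a_L+L})$. So the data are those of a polynomial within $O(\varepsilon^{a_L+L})$ of the Taylor polynomial of $f$. Applying (4.4) to this polynomial adds only $O(\varepsilon^{a_L+L})$ to (4.5). The induction therefore holds for $L$ steps, and $e_L=O(|e_0|^{a_L/3})$. ■

### 4.2. Optimality

**THEOREM 4.3.** *Fix a method as in Definition 2.2 and a starting point. Let $P_N$ be the number of $f$-nodes among the first $N$ nodes. For almost every function (2.1) and each of its real zeros $\alpha$,*
$$\log\frac1{|X_N-\alpha|}\le\gamma^{P_N}\omega^{N-P_N}e^{o(N)}.\tag{4.7}$$
*In particular, since $\gamma\omega^m=\lambda$, one function value and $m$ derivative values per step give order at most $\lambda$.*

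The function (2.1) has a simple real zero with positive probability. So for each method there is an entire function with a simple root for which no rational starting point gives order above $\lambda$.

The proof follows a triple of exponents through the successive distances of the nodes from $\alpha$. Put $\hat p=p(m+1)/(2m)$. Call a nonnegative triple $(S,a,\theta)$ *admissible* if
$$S+ma\le p,\quad S+a\le\hat p,\quad\theta\le a\le1+1/\lambda,\quad S+\theta+2ma\le\lambda+1.$$
Call it *$R$-admissible* if it is $R$ times an admissible triple. When $\theta=a\le1$, the first two conditions suffice. For $0\le d\le n$, write
$$\bar S=\max(S,a),\qquad A_d=S+\theta+(2n-d)a,\qquad\Gamma_d=\sum_{i=1}^d\big(\bar S+(n-i)a\big).$$

**LEMMA 4.4.** *We have $\gamma\ge\max(\hat p,5/2)$. For an admissible triple, $n\ge1$, $0\le d\le n$ and $\chi\in\{0,1\}$, the following hold.*

1. *$A_1\le g_n$ and $A_0\le(1+1/\lambda)g_n$.*
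2. *$S+(n+1)a+\Gamma_d+mA_d+\chi(a-m\theta)\le pg_n$.*
3. *$2S+(3n+2-d)a+\Gamma_d\le\hat pg_n$.*
4. *$2S+(2n+1)a+2mA_0+\chi(a-(2m-2)\theta)\le(\lambda+1)g_n$. For $n=1$, one may add $a-\theta$ on the left.*
5. *$S+2a\le g_1$. Also $S+(3n/2+1)a\le g_n$, unless $m=2$ and $n\le2$.*
6. *With $b=S+(n+1)a$, the triple $(b+\Gamma_n,b,b)$ is $\frac54g_n$-admissible. This also holds for $n=0$.*

These elementary inequalities are proved in Section 4.3.

**PROOF OF THEOREM 4.3.**

*Step 1: reduction to $L$ evaluations.* Fix $L$. Consider the systems
$$\int_z^xW(t)(t-z)^i\prod_{l=1}^k(t-y_l)\,dt=0\qquad(i\in I),\tag{4.8}$$
where $1\le k\le L$, $I\subset\{0,\dots,L\}$, $|I|=k$, and $W=1$ or $W=t-y$. Freeze two of the variables $x,y_1,\dots,y_k$, leaving $k$ unknowns, including $z$. Let $y$ and the frozen values range over $t_{N-L+1},\dots,t_{N+1}$.

The $N$th list consists of $X_N$, $t_{N+1}$, and the $z$-coordinates of all nonsingular real solutions of these systems. These coordinates are boundedly many by Bézout's theorem, and they are semialgebraic functions of the nodes. Fix $f$ for which Lemma 2.3 holds for every $L$, and fix a real zero $\alpha$. Put
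$$\Lambda_N=N^2+\sum_{i\le N}\log^+\frac1{|t_i-\alpha|}.$$
We shall prove that, with $K$ depending only on $m$,
$$\Lambda_{N+L}\le KL^5\,\omega^L(\gamma/\omega)^{P_{N+L}-P_N}\Lambda_N\qquad\text{for all large }N.\tag{4.9}$$

Apply (2.2) to $\prod_{i\le N}\big((t-t_i)/(1+|t_i|)\big)^2$, whose norm is at most $(2N)!$. This gives $\log(1/|X_N-\alpha|)\le3\Lambda_N$ for large $N$. Iterating (4.9) and then letting $L\to\infty$ therefore proves (4.7).

Suppose that (4.9) fails for infinitely many $N$. All limits and asymptotic estimates below are taken along a free ultrafilter on these $N$. Thus every real sequence has an extended limit, and every choice among finitely many alternatives may be treated as constant. Put
$$\varepsilon=e^{-\Lambda_N},\qquad v(u)=\lim\frac{\log|u|}{\log\varepsilon}.$$
Call $v(z-\alpha)$ the *depth* of $z$. If $z$ is listed at one of the times $N,\dots,N+L-1$ and $G$ is null at all nodes evaluated by then, (2.2) gives
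$$v(z-\alpha)\le v(G(\alpha))-v(\|G\|).\tag{4.10}$$

*Step 2: blocks and states.* Sort those of $t_{N+1},\dots,t_{N+L}$ that have depth greater than $1$ by decreasing distance from $\alpha$. Suppose that $G$ is null at all of $t_1,\dots,t_{N+L}$ except for a final segment of this sorted list. Then (4.10) applies to the earliest evaluated node of the segment, and so bounds the least depth in the segment. This lets us work in the sorted order.

Two sorted nodes belong to the same *class* if the ratio of their distances from $\alpha$ has a finite nonzero limit. Divide the list into *blocks*, starting a block at the first class and at each class that contains an $f$-node. The nodes of a given block and of all later blocks are *inner* for that block. All other nodes are *outer*.

Choose a node $x$ in the leading class of the block, an $f$-node if there is one. Let $a$ be its depth, and put $s=(t-\alpha)/(x-\alpha)$. The block has *state* $(S,a,\theta)$, where $0\le\theta\le a$, if the following hold.

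**(A)** For each multiset $Z$ of fixed size, consisting of real points $\alpha+O(x-\alpha)$, there is a real polynomial $G_Z$, null at the outer nodes, such that
$$G_Z(x)=0,\qquad G_Z'=V_Z\prod_{z\in Z}(t-z),\qquad v(\|G_Z\|)\ge-S,$$
and $V_Z\to1$ locally uniformly in $s\in\mathbb C$.

**(B)** If $\theta<a$, every point listed while at most one inner node has been evaluated has depth at most $a+\theta$. Moreover, $V_Z=W/W(\alpha)+O(\varepsilon^{\theta+\eta})$ locally uniformly in $s$, for some $\eta>0$. Here $W=1$, or $W=t-y$ for an outer sorted node $y$ evaluated before all inner nodes.

Let the leading class contain $P$ $f$-nodes and $k$ $f'$-nodes. Let the block contain $l$ further nodes, of depths $b_1\le\dots\le b_l$, and put $n=k+l$. We write $x',a',S',\theta'$ for the quantities of the next block, and put $b_{l+1}=a'$. Steps 3–6 prove the following.

**Claim.** *If a block other than the first has an $R$-admissible state, then the next block, if there is one, has an $R\gamma^P\omega^n$-admissible state.*

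All estimates are homogeneous in the exponents, so we take $R=1$.

*Step 3: a bound for every block.* Put $D=P+2k$. The polynomials
$$G_{x^{[j-1]}}/(x-\alpha)^j\qquad(j\ge1)$$
tend to $(s-1)^j/j$, and their norms have $v\ge-S-ja$.

Seek a combination of the first $D+i$ of them that vanishes at the $f$-nodes of the leading class and vanishes doubly at its $f'$-nodes. Require also that it be null at the first $i$ further nodes and equal $1$ at $\alpha$. Write these conditions with divided differences. They converge to a nonsingular Hermite problem, because the class has nonzero limits in $s$ and the further nodes tend to $0$. So there is a solution with bounded coefficients, and (4.10) gives
$$b_{i+1}\le S+(D+i)a.\tag{4.11}$$

Next let $Z$ be a multiset for the next block, and use the first $D+l+|Z|+1$ polynomials. Keep the conditions at the leading class. Require the value $0$ at $x'$. Require the $s$-derivative to be divisible by the monic polynomial in $s$ whose roots are the further nodes and $Z$, with quotient $1$ at $s=0$. The limit is again a nonsingular Hermite problem. After normalization, the solution satisfies (A) for the next block, with
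$$S'=S+Da+\sum_{i\le l}b_i.\tag{4.12}$$

Suppose $P\ge2$. Then $D+i\le P(k+i+1)$. Hence $(S',a',a')$ is componentwise at most $P$ times the triple in Lemma 4.4(6). Since $\frac54P\le\gamma^{P-1}$, the Claim follows in this case.

*Step 4: blocks with $P=1$.* Let $q$ be the monic polynomial whose roots are the limits, in $s$, of the $k$ derivative nodes of the leading class. Put $\mu_j=\int_0^1q(s)s^j\,ds$. This is a nonzero rational function of $j$ whose numerator has degree at most $k$. So there are at most $k$ *zero indices*, that is, integers $j\ge0$ with $\mu_j=0$. Put
$$j(i)=\min\{j\ge i:\mu_j\ne0\},\qquad r=j(l)-l.$$
Let $u_0$ be the number of zero indices below $l$, and $u$ the number above $j(l)$. Then $u_0+r+u\le k$.

Let $Y_i$ consist of the $k$ derivative nodes of the class and the first $i$ further nodes. By (A),
$$G_{Y_i\cup\alpha^{[j-i]}}(\alpha)=-(x-\alpha)^{k+j+1}(\mu_j+o(1)).\tag{4.13}$$
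Therefore
$$b_{i+1}\le S+(k+j(i)+1)a,\qquad a'\le B:=S+(n+r+1)a.\tag{4.14}$$

Given $Z$ for the next block, put $i=l+|Z|$ and $j=j(i+1)$. Define
$$H=G_{Y_l\cup Z}-Q\,G_{Y_l\cup Z\cup\alpha^{[j-i]}},\qquad Q=\frac{G_{Y_l\cup Z}(x')}{G_{Y_l\cup Z\cup\alpha^{[j-i]}}(x')}.\tag{4.15}$$
The denominator has $v=(k+j+1)a$, and $Q(x-\alpha)^{j-i}$ is bounded. Thus $H'=\tilde V\prod_{y\in Y_l\cup Z}(t-y)$, where $\tilde V$ is locally bounded in $s$ and $\tilde V(\alpha)\to1$.

Divide $H$ by $\tilde V(\alpha)\prod_{y\in Y_l}(\alpha-y)$. This gives the polynomial required in (A) for the next block. By Cauchy's estimates, its factor $V_Z$ on the new scale is
$$\prod_{y\in Y_l\setminus Y_0}\frac{t-y}{\alpha-y}+O\Big(\Big|\frac{x'-\alpha}{x-\alpha}\Big|\Big).\tag{4.16}$$

It remains to bound the norm. If $i\ge j(l)$, then $-v(Q)\le(j-i)a\le(1+u)a$. If $i<j(l)$, then $j=j(l)$. In that case the numerator of $Q$ has $v\ge a'-S$, by (4.10) and the mean value theorem, so $-v(Q)\le B-a'$. We may therefore take
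$$S'=S+ka+\sum_{i\le l}b_i+\max\{B-a',(1+u)a\}.\tag{4.17}$$

Put $d_0=l+u_0$. By (4.14), $\sum_{i\le l}(b_i-a)$ is bounded by a sum of $d_0$ terms. There are $l$ terms $S+(n-h)a$, for $1\le h\le l$. There is also one term $(j(i)-i)a$ for each zero index $i<l$. For the $h$th smallest zero index, this term is at most
$$(k+1-h)a\le\bar S+(n-l-h)a.$$
So the $d_0$ terms are bounded by distinct terms of $\Gamma_{d_0}$, and
$$\sum_{i\le l}(b_i-a)\le\Gamma_{d_0},\qquad B\le S+(2n+1-d_0-u)a.\tag{4.18}$$

If $n=0$, then $a'\le\hat p\le\gamma$ and $S'+a'\le2\hat p$. Hence $(S',a',a')$ is $\gamma$-admissible. Assume from now on that $n\ge1$.

*Step 5: the first two nodes have limited accuracy.* We show that, for some $d\in\{d_0,d_0-1\}$ with $d\ge0$ and some $\chi\in\{0,1\}$,
$$a'\le A_d-\chi\theta,\qquad S'+a'\le A_d+S+(n+1)a+\Gamma_d+\chi(a-\theta).\tag{4.19}$$
If $\theta=a$, this follows from (4.17) and (4.18) with $(d,\chi)=(d_0,0)$. For $\theta<a$ there are three cases.

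(a) *Suppose $b_1\le a+\theta$.* If $l=0$, then $a'\le2a$, and we take $(d,\chi)=(0,1)$. If $l\ge1$, one of the $d_0$ terms may be replaced by $\theta\le a$. The others have sum at most $\Gamma_{d_0-1}$, so we take $(d_0-1,1)$.

(b) *Suppose $b_1>a+\theta$ and $u_0+r<k$.* Then $B\le S+(2n-d_0)a$, and we take $(d_0,1)$.

(c) *Suppose $b_1>a+\theta$ and $u_0+r=k$.* By (B), the first two inner nodes in time belong to the leading class. In particular, $k\ge1$.

Let $I$ be the set of the $k$ zero indices. Since $q$ is orthogonal to the Chebyshev system $\{s^i:i\in I\}$, it has $k$ simple roots in $(0,1)$. Consider (4.8), with $W$ from (B) and with those first two nodes frozen. In the variable $s$, the normalized system tends to the system with $W=1$. The limiting system is solved by $z=0$, $x=1$ and the roots of $q$.

This solution is nonsingular. Indeed, the quotients of $q$ by its linear factors form a basis of the polynomials of degree less than $k$, and the Cauchy matrix $(1/(i+j+1))_{i\in I,\,0\le j<k}$ is invertible. So the Jacobian in $y_1,\dots,y_k$ is invertible. The kernel of the differential in all $k+2$ variables therefore consists of the infinitesimal affine maps. No nonzero such map fixes two distinct points.

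Suppose that all $k$ normalized residuals, at $z=\alpha$ and the actual nodes, had $v>\theta$. The inverse function theorem would give a nonsingular real solution with $v(z-\alpha)>a+\theta$. This $z$ is listed before the second inner node is evaluated, contrary to (B).

So some residual, with index $i\in I$, has $v\le\theta$. By (B) and $b_1>a+\theta$, it differs by a quantity with $v>\theta$ from
$$-G_{Y_h\cup\alpha^{[i-h]}}(\alpha)/(x-\alpha)^{k+i+1},\qquad h=\min(i,l).$$
Hence $b_{h+1}\le S+(k+i+1)a+\theta$.

If $i<l$, the term belonging to this zero index may be replaced by $\theta$, and we take $(d_0-1,1)$. If $i\ge l$, then $a'\le B-a+\theta$. Since $u=0$, we can take $(d_0,0)$. This proves (4.19).

*Step 6: the new state.* By (4.19) and Lemma 4.4(1)–(3),
$$S'+ma'\le pg_n,\qquad S'+a'\le\hat pg_n,\qquad a'\le(1+1/\lambda)g_n.$$
If $a'\le g_n$, the Claim holds with $\theta'=a'$. Assume that $a'>g_n$. We must find a valid $\theta'$ such that
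$$S'+\theta'+2ma'\le(\lambda+1)g_n.\tag{4.20}$$

Since $B\ge a'>g_n\ge A_1$, we have $d=0$ and $r\ge n-1$. Since $S+2a\le g_1$, we also have $r\ge1$. Thus $l\le1$.

If $l=1$, then $u_0=0$, so $d=0$ forces case (a), and $b_1\le a+\theta$. This further node is evaluated before all inner nodes of the next block. Otherwise (4.10) and (4.13), with $Y_0$, would give $a'\le S+(2k+1)a\le A_1$.

Next we find a bound $U\ge a'$ for the depth of all points listed while at most one inner node of the next block has been evaluated. Let $x''$ be the earliest such node, and let $a''\ge a'$ be its depth.

If $x''$ is an $f'$-node, adjoin it to $Y_l$ in (4.13). This gives the bound $S+(2n+2)a$. If it is an $f$-node, use (4.15) with $Z=\emptyset$ and $x''$ in place of $x'$. The normalized polynomial has $v=a''$ at $\alpha$. Since $r\ge1$ and $a''\le B$, (4.10) gives the bound
$$a''+S+ka+\sum_{i\le l}b_i+(B-a'').$$
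In either case we can choose $U$ with
$$U\le2S+(3n+1)a,\qquad\text{and}\qquad U\le2S+3na+\theta\ \text{ if }r=n-1.\tag{4.21}$$

For $n\ge2$ we can also arrange that
$$U\le2S+3na+\theta+(A_0-a').\tag{4.22}$$
This follows from the preceding bounds unless $r=n$, $\theta<a$, $a'>A_0-a$, and $x''$ is an $f$-node. In that situation $l=0$, and case (c) applies because $a'>g_n>2a$. Put
$$\nu_i=v\big(G_{Y_0\cup\alpha^{[i]}}(\alpha)\big)-(n+i+1)a.$$
By (4.10) and $a'>A_0-a$, we have $\nu_i>\theta$ for $i\le n-2$. Case (c) then gives $\nu_{n-1}\le\theta$, and hence $a''\le A_0$.

Since $a''-a>\theta$, the inequalities $\nu_0>\theta\ge\nu_{n-1}$ persist when the polynomials are evaluated at $x''$. We may therefore use $j=n-1$ in (4.15). Then $Q(x-\alpha)^j\to0$ and $-v(Q)\le A_0-a''$. The resulting bound is $S+na+A_0$, which proves (4.22).

*Suppose first that $U-a'<a'-a$.* Put $\theta'=U-a'$. By (4.16), the next block satisfies (B). The left side of (4.20) equals
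$$(S'+a')+U+(2m-2)a'.$$
Insert (4.22), or (4.21) if $n=1$, and then (4.19). The result is at most the left side of Lemma 4.4(4), so (4.20) holds.

*Suppose instead that $2a'\le U+a$.* Then $a'\le S+(3n/2+1)a$. By Lemma 4.4(5), $m=2$ and $n\le2$. Put $\theta'=a'$. Equations (4.17), (4.19) and (4.21) give the following upper bounds.

| $(n,r)$ | $a'$ | $S'+a'$ | $S'+5a'$ |
|---|---|---|---|
| $(1,1)$ | $S+\frac52a$ | $2S+\frac92a$ | $6(S+2a)+\frac52a<22.40$ |
| $(2,2)$ | $S+4a$ | $2S+7a$ | $6(S+2a)+11a<32.52$ |
| $(2,1)$ | $S+\frac12(7a+\theta)$ | $2S+8a$ | $4(S+2a)+2(S+\theta+4a)+6a<32.57$ |

Since $(\lambda+1)g_1>22.56$ and $(\lambda+1)g_2>32.65$, (4.20) holds. The Claim is proved.

*Step 7: the first block.* Let $w$ be the product of $\big((t-t_i)/(1+|t_i|)\big)^2$ over the outer nodes of the first block. Then $v(\|w\|)\ge0$ and $v(w(\alpha))\le S:=2L+2$. By (4.10), $1<a\le S$.

The polynomial $w$ has $O(N)$ roots, each at distance at least $\varepsilon^{1+o(1)}$ from $\alpha$. Hence $w/w(\alpha)\to1$ locally uniformly in $s$. Apply Step 3 to the polynomials $w(t)(t-x)^j/(jw(\alpha))$, imposing a double zero at every node of the leading class, so that $D\le2L$. By (4.11) and (4.12), the depths in the first block are $O(L^2)$, and the second block has an $O(L^3)$-admissible state.

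The Claim and (4.11) now bound the depth of every sorted node by
$$O(L^4)\,\omega^L(\gamma/\omega)^{P_{N+L}-P_N}.$$
The limit of $\Lambda_{N+L}/\Lambda_N$ is $1$ plus the sum of the positive depths of the $L$ new nodes. For suitable $K$, this contradicts the failure of (4.9). ■

### 4.3. Proof of Lemma 4.4

*Bounds for $g_n$.* For $m=2$, $\gamma=5/2>\hat p$. For $m=3$, $\gamma>3.14>\hat p$. For $m\ge4$,
$$\lambda/\hat p=\frac{2m}{m+1}\Big(1+\frac mp\Big)>2.8>\omega^m.$$
Since $\hat p>5/2$ for $m\ge3$, this proves the first assertion. It also proves (6) for $n=0$.

Put $j=n-m$, and put $J=-j$ when $j<0$. We use
$$\omega^j\ge1+\frac j\kappa+\frac{j(j-1)}{2\kappa^2}\quad(j\ge0),\qquad\omega^{-J}=\Big(1-\frac1p\Big)^J\ge1-\frac Jp+\frac{J(J-1)}{3p^2}\quad(J\le m).$$
Since $\lambda=2\kappa+1-c=2p-1-c$, $\omega(1-c)\ge1$ and $\lambda/p\ge3/2$, these give
$$pg_n\ge p(\lambda+2j)+\Delta,\qquad\Delta=\begin{cases}j^2,&j\ge0,\\J(J+1)/2+Jc,&j<0.\end{cases}\tag{4.23}$$

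It follows that
$$2mg_n\ge(m+1)(m+2n+1)+n(n-3)/2.\tag{4.24}$$
Indeed, by (4.23) the difference of the two sides is at least
$$2mc+2m\Delta/p+\tfrac12(m-2)(m+1)+j(m-2)-\tfrac12j(j-3).$$
This is positive for $j\ge0$. For $j=-J$ it is convex in $J$. At $J=m$ its derivative is $1/2-m/p<0$, and its value is $m^2c/p-c^2>0$.

*Reduction to three triples.* Each expression to be bounded has the form $xS+ya+z\theta+w\bar S$, with $x\ge z\ge0$, $w\ge0$ and $y+z\ge x+w$. For $a\le1$, raise $\theta$ to $a$, and raise $S$ to $\min(p-ma,\hat p-a)$. For $a\ge1$, raise $S$ to $p-ma$, and raise $S+\theta$ to $\lambda+1-2ma$. By monotonicity on $a\le p/(2m)$ and convexity on the other two intervals, it suffices to consider
$$T_0=\frac p{2m}(m,1,1)\qquad\text{and}\qquad T(t)=(1+c-mt,\;1+t,\;1-mt),\quad t\in\{0,1/\lambda\}.$$

At these triples $a/2\le\theta\le S$. So the terms containing $\chi$ may be dropped. Also $b\le\frac54A_n$, so (6) follows from (1)–(3). The second part of (5) follows from (1) if $n\ge3$, or if $n=2$ and $\theta=a$. The first part of (5) is (1) at $T_0$ and $T(0)$, and its left side is no larger at $T(1/\lambda)$ than at $T(0)$.

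In (3) the worst case is $d=n$, where the left side is
$$F_n=2S+n\bar S+(n^2+3n+4)a/2.$$

*The triples $T(t)$.* Here $A_0=\lambda+1+2j(1+t)$ and $\bar S\le1+c$. We compare each expression with (4.23).

For (1), it suffices that $(2j-1)t\le\Delta/p$ and $2j(t-1/\lambda)\le\Delta/p$. Both hold: for $j\ge0$ use $2j-1\le j^2$, and for $j<0$ use $\Delta\ge J(1+c)=2Jp/\lambda$.

For (2) with $d=0$, the excess over $p(\lambda+2j)$ is
$$-c-(1+2c)j+((2m+1)j+1)t.$$
This is negative for $j\ge0$, and at most $J(1+2c)-c\le\Delta$ for $j<0$. For $d\ge1$, the excess is at most
$$2j((m+1)t-c)+\sum_{i\ge2}\big(1+c+(j-i)a\big)_+.$$
For $j\le0$, this is at most $2c|j|\le\Delta$. For $j\ge1$, it is at most
$$j(1-c)+j(1+c)-1+(j-1)(j-2)\le j^2.$$

For (4), the excess over $(\lambda+1)(\lambda+2j)$ is
$$t-c+j\big((4m+2)t-2-2c\big).$$
This is negative for $j\ge0$. For $j<0$, even after adding $a-\theta=(m+1)t$, it is at most
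$$2J(1+c)-c\le(2-c/p)\Delta=(\lambda+1)\Delta/p.$$

For the remaining cases of (5), we have $m\ge3$. Then (4.23) gives $S+4a\le5+c+1/\lambda\le g_2$ and $S+\frac52a\le\frac72+c\le g_1$.

For (3), let first $m\ge3$. We have $F_n\le(1+1/\lambda)E_n$, where $E_n=(n^2+5n+8)/2$. The inequality $E_{n+1}\ge\omega E_n$ is equivalent to $(n+2)/2+1/(n+3)\le\kappa$. So $E_n/\omega^n$ is greatest at $n=2m-1$. There $E_n=2m^2+3m+2$, and (4.23) gives $pg_n\ge5m^2+m+2$. It therefore suffices that
$$4m(2m^2+3m+2)\le(2m+1)(5m^2+m+2),$$
which holds for $m\ge3$.

For $m=2$ and $n=1,2,3$, the values of $F_n$ are at most $7.71$, $12.43$ and $18.383$. The values of $\hat pg_n$ exceed $8.78$, $12.70$ and $18.391$. For $n\ge3$, we have $F_{n+1}/F_n\le10/7<\omega$.

*The triple $T_0$.* The worst case of (2) is $d=n$, and it is exactly (4.24).

By (4.23), assertion (3) follows from
$$n(n+1)/2\le(m+1)(n-1+c)+(m+1)\Delta/p.$$
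For $n=1$, use $\Delta\ge1+c$. For $2\le n\le m$, the first term on the right suffices. For $n>m$, we have $n(n+1)/2-(m+1)(n-1)\le j^2/2$.

If $2n\ge m$, the expressions in (1) and (4) are no larger at $T_0$ than at $T(0)$. Otherwise $m\ge3$. Put $M=m+2n+1$, so that $cM<1$. By (4.24),
$$\frac{2m}pg_n\ge M-\frac{1+cM}p>M-\frac12.$$
In units of $p/(2m)$, we have $A_0=M$ and $A_1=M-1$, and the left side of (4) is $(2m+2)M-(2n+1)$. Since $\lambda+1<2p$, both (1) and (4) follow. For $n=1$ the second expression in (5) is $M-1/2$, which settles the last case. ■

## 5. CONCLUSIONS

For analytic functions and methods with Borel rules, the evaluations used by Weerakoon and Fernando support order $3+\sqrt5$ and no more. Table 1 compares the orders.

**Table 1.** Orders with one value of $f$ and $m$ values of $f'$ per step.

| $m$ | Weerakoon–Fernando [1] | Jarratt [2], Brent [3] | RMM (optimal) |
|---|---|---|---|
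| 2 | 3 | 4 | $3+\sqrt5\approx5.236$ |
| 3 | – | 6 | $4+\sqrt{10}\approx7.162$ |
| 4 | – | 8 | $5+\sqrt{17}\approx9.123$ |

The comparison counts only evaluations and assumes exact arithmetic. RMM needs more smoothness than the method of [1], and its storage and auxiliary work grow with the number of steps. Restarting bounds the storage and the number of derivatives required, at an arbitrarily small loss of order.

## REFERENCES

1. S. Weerakoon and T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, *Appl. Math. Lett.* **13**, 87–93, (2000).
2. P. Jarratt, Some fourth order multipoint iterative methods for solving equations, *Math. Comp.* **20**, 434–437, (1966).
3. R.P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, *J. Austral. Math. Soc. Ser. B* **19**, 1–29, (1975).
4. H.T. Kung and J.F. Traub, Optimal order of one-point and multipoint iteration, *J. ACM* **21**, 643–651, (1974).
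5. M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, (2026).
6. T.J. McDougall and S.J. Wotherspoon, A simple modification of Newton's method to achieve convergence of order $1+\sqrt2$, *Appl. Math. Lett.* **29**, 20–25, (2014).
7. P. Jain, C.R. Bhatta and J. Jnawali, Newton type iterative methods with higher order of convergence, *J. Numer. Anal. Approx. Theory* **45**, 14–26, (2016).
8. R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* **20**, 327–341, (1973).
9. H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, *SIAM J. Numer. Anal.* **12**, 121–135, (1975).
10. J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, (1988).
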